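\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{claim}{Claim}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\title[Nash Equilibria Past the Critical Time]{The Non-Existence and Universality of Pure Nash Equilibria Past the Critical Time of a Mean Field Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\tableofcontents

\section{Introduction}

Block and Reyes Rivas \cite{BR22} study a deterministic mean field game in $\R^d$ whose players interact in pairs and must reach prescribed terminal positions, given by a non-atomic $C^1$ curve $X$. They obtain a unique pure Nash equilibrium on a short interval $[0,T]$ by letting the convexity of the Lagrangian absorb the non-convexity of the interactions. We ask how long this interval can be, and what can happen once it ends. Suppose that the Lagrangian is convex, with modulus $1$ in the velocity, and that the Hessians of the running and initial interactions are bounded below by $-a$ and $-b$. Then there is exactly one equilibrium for $T<T_*=\arctan(\sqrt a/b)/\sqrt a$ (Theorem \ref{thm:before}). For $d\ge2$ and every $T>T_*$, some game with these bounds has no pure equilibrium, although $X$ is a straight segment (Theorem \ref{thm:none}).

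\smallskip

Our main result, Theorem \ref{thm:universal}, is that anything can happen after $T_*$. For $d\geq3$, $b>0$ and each $T>T_*$, we give one game with these bounds in which \emph{every Polish space is homeomorphic to the set of pure equilibria for some smooth non-atomic $X$}. That set can be empty, seventeen points, a sphere, a Cantor set or a Hilbert space. The game has a quadratic Lagrangian and analytic interactions that are monotone in the sense of Lasry and Lions. Equilibrium sets are always Polish, so the list is complete. For this game, the curves $X$ with exactly one pure equilibrium do not even form a Borel set (Theorem \ref{thm:borel}). Hence no Borel condition on the data is both necessary and sufficient for the conclusion of \cite{BR22}.

\smallskip

In earlier work, displacement convex games are solved for all times in \cite{GM22}, and a defect of convexity is traded against the length of the horizon in \cite{BTWY24,CJR25}. Theorem \ref{thm:before} is the same convexity argument with the sharp Poincar\'e inequality, and we include it to locate the examples. Mean field games with several equilibria appear in \cite{BF19}, and games without pure equilibria in \cite{KRS97} and \cite[Example 5.3]{BN22}. Universality is known for finite games \cite{Dat03,BV19}, where the equilibrium sets are the non-empty compact semi-algebraic sets and the payoffs are chosen to fit the set. Here the costs are fixed and only the players' destinations vary. We know of no earlier result like Theorems \ref{thm:universal} and \ref{thm:borel}.

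\smallskip

The proof borrows several ideas. The monotonicity argument of \cite{LL07} reduces our game to finding a set with prescribed marginals, a problem that goes back to \cite{Lor49}. Encoding linear equations by marginals has a finite precedent in \cite{DO06}. The use of an irrational rotation to exclude measurable solutions comes from \cite{Lac88}; see \cite{Sim03} for a related ergodic obstruction in Bayesian games.

\section{Initial Assumptions}

We use the setting of \cite{BR22}, after dividing all costs by the convexity constant $\lambda_0$ of that paper. The Lagrangian $L\in C^3(\R^{2d})$ satisfies, for some $c_0,c_1>0$,
\begin{equation}\label{eq:L}
c_0|v|^2\le L(q,v),\qquad |\nabla_qL|\le c_1,\qquad (q,v)\mapsto L(q,v)-\tfrac12|v|^2\ \text{is convex}.
\end{equation}
The interactions $\Phi,\Psi\in C^3(\R^d)$ are even, are bounded below, and have bounded derivatives of orders one to three. For some $a,b\ge0$, not both zero,
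\begin{equation}\label{eq:ab}
\nabla^2\Phi\ge -aI_d,\qquad \nabla^2\Psi\ge -bI_d .
\end{equation}
The \emph{critical time} $T_*=T_*(a,b)$ is the first positive zero of the solution of
\begin{equation}\label{eq:phi}
\ddot\varphi=-a\varphi,\qquad \varphi(0)=1,\qquad \dot\varphi(0)=-b .
\end{equation}
Thus $T_*=\arctan(\sqrt a/b)/\sqrt a$, which is read as $1/b$ if $a=0$ and as $\pi/(2\sqrt a)$ if $b=0$. For comparison, with the best constants in \eqref{eq:ab}, the smallness assumption of \cite{BR22} forces $aT^2+bT<1/6$.

The players are labelled by $\omega\in\Omega=(0,1)$. We write $|A|$ for Lebesgue measure, and we identify sets or functions that agree almost everywhere. Let $\Gamma=H^1(0,T;\R^d)$ and $\Gamma_0=\{h\in\Gamma:h(T)=0\}$. For a path $x\in\Gamma$ and a measure $\rho$ on $\Gamma$, set
\begin{gather*}
\mathcal L(x)=\int_0^TL(x,\dot x)\,dt,\qquad W(x)=\int_0^T\Phi(x(t))\,dt+\Psi(x(0)),\\
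(W*\rho)(x)=\int_\Gamma W(x-x')\,d\rho(x'),\qquad J_\rho=\mathcal L+W*\rho .
\end{gather*}
Then $J_\rho(x)$ is the cost of the path $x$ in a population with law $\rho$. The initial cost is charged at the player's initial position, as in \cite[Section 6]{BR22}.

Given $X\in L^2(\Omega;\R^d)$, a \emph{profile} is a map $\gamma\in L^2(\Omega;\Gamma)$ with $\gamma_\omega(T)=X(\omega)$. A profile with law $\rho$ is a (pure) \emph{Nash equilibrium} if, for almost every $\omega$, the path $\gamma_\omega$ minimizes $J_\rho$ among the paths ending at $X(\omega)$. We denote the set of equilibria by $\mathcal N(X)\subset L^2(\Omega;\Gamma)$. The total action of a profile is
\[
\mathcal B(\gamma)=\int_\Omega\mathcal L(\gamma_\omega)\,d\omega+\frac12\int_{\Omega^2}W(\gamma_\omega-\gamma_{\omega'})\,d\omega\,d\omega' .
\]

A space is \emph{Polish} if it is separable and completely metrizable; we allow the empty space. Since $W$ is Lipschitz and $\mathcal L$ is lower semicontinuous, the equilibrium inequality passes to the limit along almost everywhere convergent subsequences. Hence $\mathcal N(X)$ is closed in $L^2(\Omega;\Gamma)$, and so it is Polish.

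\section{A Unique Nash Equilibrium Before the Critical Time}

We will use Picone's classical identity twice.

\begin{lemma}\label{lem:picone}
Let $V\in C[0,T]$ and $B\in\R$. Let $\varphi\in C^2[0,T]$ be positive on $[0,T)$, with $\ddot\varphi=-V\varphi$ and $\dot\varphi(0)=-B\varphi(0)$. Then every $h\in H^1(0,T)$ with $h(T)=0$ satisfies
\[
\int_0^T(\dot h^2-Vh^2)\,dt-Bh(0)^2=\int_0^T\Bigl(\dot h-\frac{\dot\varphi}{\varphi}h\Bigr)^2dt .
\]
In particular, the left side is nonnegative and vanishes only on multiples of $\varphi$.
\end{lemma}

\begin{proof}
The function $p=\dot\varphi/\varphi$ satisfies $\dot p+p^2=-V$. Hence $(\dot h-ph)^2=\dot h^2-Vh^2-\frac{d}{dt}(ph^2)$. Integrate over $[0,t]$ and let $t\to T$. A zero of $\varphi$ at $T$ is simple, so $|p(t)|\le C/(T-t)$, while $h(t)^2\le(T-t)\int_t^T\dot h^2$. Therefore $p(t)h(t)^2\to0$.
\end{proof}

\begin{theorem}\label{thm:before}
Assume \eqref{eq:L} and \eqref{eq:ab}, and let $T<T_*$. For every $d\geq1$ and every $X\in L^2(\Omega;\R^d)$ there is exactly one Nash equilibrium, and it is the unique minimizer of $\mathcal B$.
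\end{theorem}

\begin{proof}
Set $R(h)=a\int_0^T|h|^2dt+b|h(0)|^2$, so that $W+R/2$ is convex. Choose $\beta>1$ with $T<T_*(\beta a,\beta b)$. Lemma \ref{lem:picone}, applied to each coordinate, gives $R(h)\le\beta^{-1}\|\dot h\|_{L^2}^2$ on $\Gamma_0$. Thus, for $h\in L^2(\Omega;\Gamma_0)$,
\begin{equation}\label{eq:variance}
\frac12\int_{\Omega^2}R(h_\omega-h_{\omega'})\,d\omega\,d\omega'\le\int_\Omega R(h_\omega)\,d\omega\le\frac1\beta\int_\Omega\|\dot h_\omega\|_{L^2}^2\,d\omega .
\end{equation}
It follows that $\mathcal B$ is strongly convex on the profiles. It is also lower semicontinuous, bounded below, and finite at the profile where nobody moves. So it has a unique minimizer.

\begin{claim}
The minimizer $\gamma$ is an equilibrium.
\end{claim}
\begin{proof}[Proof of the claim]
Let $\rho$ be the law of $\gamma$, and fix $h\in\Gamma_0$ with $\mathcal L(h)<\infty$. Replace $\gamma_\omega$ by $X(\omega)+h$ on a set $E\subset\{\|\gamma_\omega\|_\Gamma\le n\}$. This changes $\mathcal B$ by
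\[
\int_E\bigl[J_\rho(X(\omega)+h)-J_\rho(\gamma_\omega)\bigr]d\omega+O_{n,h}(|E|^2).
\]
As $E$ can be arbitrarily small, the bracket is nonnegative almost everywhere. Apply this to a countable set of paths $h$ for which the pairs $(h,\mathcal L(h))$ are dense among all such pairs in $\Gamma_0\times\R$. For each $q$, the integrand of $\mathcal L(q+h)-\mathcal L(h)$ is bounded by $c_1|q|$, so this difference is continuous in $h$ by dominated convergence. Hence, outside one null set, the bracket is nonnegative for all $h\in\Gamma_0$.
\end{proof}

Conversely, let $\gamma$ be an equilibrium with law $\rho$, and let $\gamma+h$ be any profile. Compare $\gamma_\omega$ with $\gamma_\omega+\varepsilon h_\omega$, use \eqref{eq:L}, and let $\varepsilon\downarrow0$. This gives
\[
\mathcal L(\gamma_\omega+h_\omega)-\mathcal L(\gamma_\omega)+D(W*\rho)(\gamma_\omega)h_\omega\ge\tfrac12\|\dot h_\omega\|_{L^2}^2 .
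\]
Since $DW$ is odd and $W+R/2$ is convex, the interaction term of $\mathcal B$ increases by at least
\[
\int_\Omega D(W*\rho)(\gamma_\omega)h_\omega\,d\omega-\frac14\int_{\Omega^2}R(h_\omega-h_{\omega'})\,d\omega\,d\omega' .
\]
Together with \eqref{eq:variance}, these give $\mathcal B(\gamma+h)\ge\mathcal B(\gamma)$. So $\gamma$ is the minimizer.
\end{proof}

\section{The Nash Equilibria After the Critical Time}

From now on $L(q,v)=\frac12|v|^2$. We call a pair $(\Phi,\Psi)$ \emph{admissible} if both functions are even, real analytic and positive definite, are bounded together with each of their derivatives, and satisfy
\[
-aI_d\le\nabla^2\Phi\le aI_d,\qquad -bI_d\le\nabla^2\Psi\le bI_d .
\]
Such a game meets all the assumptions of \cite{BR22} except the smallness of $T$. For pair interactions, positive definiteness implies the monotonicity condition of \cite{LL07}.

\begin{theorem}\label{thm:none}
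Let $d\ge2$ and $T>T_*$. There is an admissible pair for which $X(\omega)=(\omega,0,\dots,0)$ has no pure Nash equilibrium, and $\mathcal B$ has no minimizer.
\end{theorem}

\begin{theorem}\label{thm:universal}
Let $d\ge3$, $b>0$ and $T>T_*$. There is an admissible pair with the following property. For every Polish space $K$ there is a curve $X\in C^\infty([0,1];\R^d)$, injective outside a countable set, such that $\mathcal N(X)$ is homeomorphic to $K$. The equilibria are exactly the minimizers of $\mathcal B$. If $d\ge4$, then $X$ can be taken to be a smooth embedding.
\end{theorem}

These curves are non-atomic. In this section we prove Theorem \ref{thm:none} and reduce Theorem \ref{thm:universal} to a problem about marginals. Write points of $\R^d$ as $(s,y)\in\R^{d-1}\times\R$. Fix $\beta\in(0,1)$ with $T_*(\beta a,\beta b)<T$, and set $a'=\beta a$ and $b'=\beta b$. Both games will be small perturbations of $(a'\cos y,\,b'\cos y)$.

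\subsection{Two Optimal Paths}

\begin{lemma}\label{lem:two}
There is $r\in C^2[0,T]$, with $r(T)=0$ and $0<r<\pi/2$ on $[0,T)$, such that $r$ and $-r$ are the only minimizers, among scalar paths with $y(T)=0$, of
\[
j(y)=\frac12\int_0^T\dot y^2dt+w(y),\qquad w(y)=a'\int_0^T\cos r\cos y\,dt+b'\cos r(0)\cos y(0).
\]
\end{lemma}

\begin{proof}
By the direct method, the functional
\[
e(y)=\int_0^T(\dot y^2+a'\cos^2y)\,dt+b'\cos^2y(0)
\]
has a minimizer $r$ subject to $r(T)=0$. Replacing $r$ by its distance to $\pi\mathbb Z$, we may assume $0\le r\le\pi/2$.

Choose $\beta'<\beta$ with $T_*(\beta'a,\beta'b)<T$. Let $h$ solve \eqref{eq:phi} with constants $\beta'a,\beta'b$ up to its first zero, and vanish afterwards. Integration by parts gives $\int\dot h^2=\beta'R(h)<\beta R(h)$. Hence $e(\varepsilon h)<e(0)$ for small $\varepsilon>0$, and so $r\not\equiv0$.

The Euler--Lagrange equations are
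\[
\ddot r=-a'\cos r\sin r,\qquad \dot r(0)=-b'\cos r(0)\sin r(0).
\]
If $r(t)\in\{0,\pi/2\}$ for some $t\in[0,T)$, then $\dot r(t)=0$. Then $r$ is constant, hence zero, which we have excluded. Thus $0<r<\pi/2$ on $[0,T)$.

For a number $r\in(0,\pi/2)$ and all $y\in\R$ we have
\begin{equation}\label{eq:cos}
\cos y-\cos r\ge-\frac{\sin r}{2r}(y^2-r^2),
\end{equation}
with equality only at $y=\pm r$. Indeed, the difference of the two sides is even in $y$, and its derivative $y\bigl(\frac{\sin r}r-\frac{\sin y}y\bigr)$ is negative on $(0,r)$ and positive on $(r,\infty)$. Set
\[
V=a'\cos r\,\frac{\sin r}r,\qquad B=b'\cos r(0)\,\frac{\sin r(0)}{r(0)},\qquad Q(y)=\int_0^T(\dot y^2-Vy^2)\,dt-By(0)^2 .
\]
By \eqref{eq:cos}, $j(y)-j(r)\ge\frac12(Q(y)-Q(r))$. Lemma \ref{lem:picone} with $\varphi=r$ gives $Q(y)\ge0=Q(r)$. If $j(y)=j(r)$, then $y$ is a multiple of $r$, and equality holds in \eqref{eq:cos} at some time in $[0,T)$. Hence $y=\pm r$.
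\end{proof}

\subsection{Description of the Equilibria}

Let $X=(Z,0)$, where $Z:\Omega\to\R^{d-1}$ is bounded and measurable. We offer player $\omega$ the two paths $t\mapsto(Z(\omega),\pm r(t))$. For a measurable $\theta:\Omega\to[0,1]$, set
\[
\rho_\theta=\int_\Omega\Bigl[\theta(\omega)\,\delta_{(Z(\omega),r)}+(1-\theta(\omega))\,\delta_{(Z(\omega),-r)}\Bigr]d\omega .
\]
For $A\subset\Omega$, let $\gamma^A$ be the profile that uses $r$ on $A$ and $-r$ elsewhere. Its law is $\rho_{\one_A}$. We say that $\theta$ is \emph{balanced} if $(W*\rho_\theta)(s,y)=w(y)$ for every path $(s,y)\in\Gamma$.

\begin{proposition}\label{prop:balanced}
Let $(\Phi,\Psi)$ be admissible, and suppose that some $\theta$ is balanced. Then
\[
\mathcal N(X)=\{\gamma^A:\one_A\text{ is balanced}\},
\]
and this is also the set of minimizers of $\mathcal B$.
\end{proposition}

\begin{proof}
We have $J_{\rho_\theta}(s,y)=\frac12\int_0^T|\dot s|^2dt+j(y)$. By Lemma \ref{lem:two}, its minimum over the paths ending at $X(\omega)$ is $j(r)$, attained only at the two offered paths. The same holds for $J_{\rho_{\one_A}}$ when $\one_A$ is balanced, so in that case $\gamma^A$ is an equilibrium.

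The form $\langle\nu,\nu'\rangle=\iint W(x-x')\,d\nu(x)\,d\nu'(x')$ on finite signed measures is positive semidefinite, by Bochner's theorem. For a profile $\gamma$ with law $\rho$, define
\[
E_1=\int J_{\rho_\theta}\,d\rho-j(r)\ge0,\qquad E_2=\langle\rho-\rho_\theta,\rho-\rho_\theta\rangle\ge0 .
\]
Here $E_1=0$ if and only if $\gamma=\gamma^A$ for some $A$. By the Cauchy--Schwarz inequality against Dirac masses, $E_2=0$ if and only if $W*\rho=W*\rho_\theta$ everywhere. So both vanish exactly when $\gamma=\gamma^A$ with $\one_A$ balanced.

If $\gamma$ is an equilibrium, almost no player gains by switching to an offered path. Averaging these inequalities with weights $\theta$ and $1-\theta$ gives
\[
0\ge\int J_\rho\,d(\rho-\rho_\theta)=E_1+E_2 ,
\]
which proves the first statement.

For the second, expanding the action gives $\mathcal B(\gamma)=C+E_1+E_2/2$, with $C=\int\mathcal L\,d\rho_\theta+\frac12\langle\rho_\theta,\rho_\theta\rangle$. Choose sets $A_n$ with $\one_{A_n}\rightharpoonup\theta$ in $L^2(\Omega)$. For $\gamma^{A_n}$ we have $E_1=0$. Also $E_2\to0$, because $E_2$ is a quadratic form in $\one_{A_n}-\theta$ with a bounded kernel, and so comes from a compact operator. Hence $\inf\mathcal B=C$.
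\end{proof}

Below we put $\sigma=2\theta-1$ and use the identity
\begin{equation}\label{eq:trig}
\theta\cos(y-r)+(1-\theta)\cos(y+r)=\cos r\cos y+\sigma\sin r\sin y .
\end{equation}

\subsection{A Game Without an Equilibrium}

\begin{proof}[Proof of Theorem \ref{thm:none}]
Let $\kappa(s_1)=\sum_{n\ge1}2^{-n}\cos(2\pi ns_1)$, and set
\[
\Phi=a'(1+\varepsilon\kappa(s_1))\cos y,\qquad \Psi=b'(1+\varepsilon\kappa(s_1))\cos y .
\]
Sums and products of positive definite functions are positive definite, and $\beta<1$. So this pair is admissible for small $\varepsilon>0$. Take $Z(\omega)=(\omega,0,\dots,0)$. Since $\kappa$ has mean zero, \eqref{eq:trig} gives
\[
(W*\rho_\theta)(s,y)-w(y)=a'\int_0^Tk(s_1)\sin r\sin y\,dt+b'k(s_1(0))\sin r(0)\sin y(0),
\]
where $k(s_1)=\int_\Omega(1+\varepsilon\kappa(s_1-\omega))\sigma(\omega)\,d\omega$. Taking $s$ constant and $y=r$, we see that $\theta$ is balanced if and only if $k\equiv0$. Every Fourier coefficient of $1+\varepsilon\kappa$ is nonzero, so this means $\sigma=0$. Thus $\theta\equiv\frac12$ is balanced and no indicator function is. Now apply Proposition \ref{prop:balanced}.
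\end{proof}

\subsection{The Universal Game}

Let $d\ge3$ and $b>0$, and put $r_0=r(0)$. The pair in Theorem \ref{thm:universal} is
\begin{equation}\label{eq:game}
\Phi=a'\cos y,\qquad
\Psi=b'\cos y+\varepsilon\cos\Bigl(\frac{\pi y}{2r_0}\Bigr)\sum_{i=1}^2\exp\Bigl(-\Bigl(s_i+\frac y{2r_0}\Bigr)^2\Bigr).
\end{equation}
Since $b'<b$, it is admissible for small $\varepsilon>0$. We write $F_\#\theta$ for the image of the measure $\theta\,d\omega$ under a map $F$.

\begin{proposition}\label{prop:marginal}
For the pair \eqref{eq:game}, a function $\theta$ is balanced if and only if
\begin{equation}\label{eq:M}
(Z_i+1)_\#\theta=(Z_i)_\#(1-\theta)\qquad\text{for }i=1,2 .
\end{equation}
\end{proposition}

\begin{proof}
Set $\nu_i=(Z_i+\frac12)_\#\theta-(Z_i-\frac12)_\#(1-\theta)$. Then \eqref{eq:M} says that $\nu_1=\nu_2=0$. Each $\nu_i$ has total mass $\bar\sigma=\int_\Omega\sigma\,d\omega$. We have $\cos\bigl(\pi(y\mp r_0)/(2r_0)\bigr)=\pm\sin\bigl(\pi y/(2r_0)\bigr)$. Together with \eqref{eq:trig}, this gives
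\begin{multline*}
(W*\rho_\theta)(s,y)-w(y)=\bar\sigma\Bigl[a'\int_0^T\sin r\sin y\,dt+b'\sin r_0\sin y(0)\Bigr]\\
+\varepsilon\sin\Bigl(\frac{\pi y(0)}{2r_0}\Bigr)\sum_{i=1}^2\int_\R\exp\Bigl(-\Bigl(s_i(0)+\frac{y(0)}{2r_0}-z\Bigr)^2\Bigr)d\nu_i(z).
\end{multline*}
If $\nu_1=\nu_2=0$, this vanishes. Conversely, suppose that it vanishes, and take $y=r$ with $s$ constant. Sending both $s_1$ and $s_2$ to infinity gives $\bar\sigma=0$. Sending only one of them to infinity then shows that the convolution of each $\nu_i$ with a Gaussian is zero. Hence $\nu_i=0$.
\end{proof}

Observe that $\|\gamma^A-\gamma^{A'}\|^2=4\|r\|_{H^1}^2|A\triangle A'|$. So it remains to find a curve $Z$ for which \eqref{eq:M} has a $[0,1]$-valued solution, and for which the $\{0,1\}$-valued solutions form a copy of $K$ in $L^1(\Omega)$. We first describe $K$ by equations on the circle, and then turn those equations into a curve.

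\section{The Existence of a System with Prescribed Solutions}

\subsection{Systems on the Circle}

Identify $\mathbb T=\R/\mathbb Z$ with $[0,1)$. A \emph{system} has countably many unknowns, which are measurable functions on $\mathbb T$, and countably many equations
\begin{equation}\label{eq:system}
\lambda_{k,1}(u)+\dots+\lambda_{k,\ell_k}(u)=f_k(u)\qquad\text{for almost every }u\in\mathbb T .
\end{equation}
Each $f_k$ is a given integer-valued step function. Each $\lambda_{k,l}$ is a \emph{literal}, that is, $\tau\circ g$ or $1-\tau\circ g$, where $\tau$ is an unknown and $g(u)=c\pm u$ is an isometry of $\mathbb T$. In a \emph{solution} the unknowns take values in $\{0,1\}$, and in a \emph{fractional solution} they take values in $[0,1]$. The solutions form a subspace of a countable power of $L^1(\mathbb T)$.

Any linear relation with integer coefficients between finitely many literals can be put in the form \eqref{eq:system}, by repeating terms and writing $-\lambda=(1-\lambda)-1$. We can also multiply. Given literals $\lambda$ and $\lambda'$, introduce new unknowns $\zeta,\xi$ and the equation
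\begin{equation}\label{eq:product}
\lambda+\lambda'=2\zeta+\xi .
\end{equation}
In a solution this says precisely that $\zeta=\lambda\lambda'$ and $\xi=\lambda+\lambda'-2\lambda\lambda'$. A new unknown may also be set equal to the indicator of an interval. Thus we can impose any equality between finite products of literals and indicators of intervals. The auxiliary unknowns needed for this are determined by the others and depend continuously on them.

\subsection{Encoding a Polish Space}

Every Polish space is homeomorphic to a $G_\delta$ subset of the cube $[0,1]^\N$ \cite[Theorem 4.14]{Kec95}.

\begin{proposition}\label{prop:system}
Let $G\subset[0,1]^\N$ be a $G_\delta$ set. There is a system, with unknowns $\tau_1,\tau_2,\dots$ among others, such that:
\begin{enumerate}
\item every solution has $\tau_j=\one_{[0,t_j)}$ for some $t=(t_j)$, and sending the solution to $t$ is a homeomorphism from the space of solutions onto $G$;
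\item for every $t\in[0,1]^\N$ there is a fractional solution with $\tau_j=\one_{[0,t_j)}$ for all $j$.
\end{enumerate}
\end{proposition}

\begin{proof}
First we create the coordinates. For every $j$ and every integer $m\ge2$, impose
\[
\one_{[0,1-1/m)}(u)\,\tau_j(u+1/m)\,(1-\tau_j(u))=0 .
\]
This says that $\tau_j(u+1/m)\le\tau_j(u)$ on $[0,1-1/m)$. Letting $m\to\infty$ shows that the distributional derivative of $\tau_j$ on $(0,1)$ is nonpositive. So these equations hold exactly when $\tau_j=\one_{[0,t_j)}$ for some $t_j\in[0,1]$.

Next, write $G=\bigcap_{n\geq1}U_n$ with $U_n$ open, and $U_n=\bigcup_{k\ge1}B_{n,k}$. Here each $B_{n,k}$ is a possibly empty box, defined by finitely many conditions of the form $t_j>c$ or $t_j<c$ with $0<c<1$. Choose $\delta=\delta_{n,k}\in(0,2^{-k})$ so that all the thresholds $c$ of $B_{n,k}$ lie in $(\delta,1-\delta)$. Introduce unknowns $\mu_n$, and for all $n$ and $k$ impose
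\[
\one_{[0,2^{-k})}(u)\,\mu_n(2^{-k}+u)=\one_{[0,\delta)}(u)\prod_{\text{conditions }t_j>c}\tau_j(c+u)\prod_{\text{conditions }t_j<c}\bigl(1-\tau_j(c-u)\bigr).
\]
The right side is the indicator of an interval starting at $0$. Its length is the positive part of the least of $\delta$ and the corresponding numbers $t_j-c$ and $c-t_j$. This length is continuous in $t$, and is positive exactly when $t\in B_{n,k}$. The intervals $[2^{-k},2^{1-k})$ partition $(0,1)$. Therefore $\mu_n$ is determined by $t$, depends continuously on $t$, and is nonzero in $L^1$ exactly when $t\in U_n$.

Finally, fix an irrational $\alpha$. Introduce unknowns $\chi_n,\xi_n$, and impose
\begin{equation}\label{eq:parity}
(1-\chi_n(u))+(1-\mu_n(u))=2\chi_n(u+\alpha)+\xi_n(u).
\end{equation}

\begin{claim}
Let $\mu_n$ be $\{0,1\}$-valued. If $\mu_n\ne0$, then \eqref{eq:parity} has exactly one solution, which depends continuously on $\mu_n$. If $\mu_n=0$, then it has no solution, but it has a fractional one.
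\end{claim}
\begin{proof}[Proof of the claim]
As in \eqref{eq:product}, the equation determines $\xi_n$ and says that
\[
\chi_n(u+\alpha)=(1-\chi_n(u))(1-\mu_n(u)).
\]
Suppose $\mu_n\ne0$. By ergodicity of the rotation, for almost every $u$ there is a least $k(u)\ge1$ with $\mu_n(u-k(u)\alpha)=1$. Induction on $k(u)$ shows that the only candidate for $\chi_n$ is the indicator of $\{k\text{ is even}\}$, and this function does solve the equation. If $\chi_n'$ corresponds to another nonzero $\mu_n'$, then for every $N$,
\[
\|\chi_n-\chi_n'\|_{L^1}\le|\{k>N\}|+N\|\mu_n-\mu_n'\|_{L^1}.
\]
This proves continuity.

Suppose $\mu_n=0$. Then $\chi_n(u+\alpha)=1-\chi_n(u)$, so $\chi_n$ is invariant under rotation by $2\alpha$. It is therefore constant, and so equal to $\frac12$. This is not a solution, but $\chi_n=\xi_n=\frac12$ satisfies \eqref{eq:parity}.
\end{proof}

Hence a point $t$ extends to a solution if and only if it lies in every $U_n$. The extension is then unique and continuous in $t$, and the inverse map $t_j=\int_{\mathbb T}\tau_j$ is continuous too. The claim also gives (2).
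\end{proof}

\section{The Existence and Smoothness of the Terminal Curve}\label{sec:curve}

\begin{proposition}\label{prop:curve}
Suppose that a system has a fractional solution. Then there is a curve $(Z_1,Z_2)\in C^\infty([0,1];\R^2)$, injective outside a countable set, for which \eqref{eq:M} has a $[0,1]$-valued solution. Moreover, the $\{0,1\}$-valued solutions of \eqref{eq:M}, as a subspace of $L^1(\Omega)$, are homeomorphic to the space of solutions of the system.
\end{proposition}

The proof takes up the next four subsections.

\subsection{From Equations to a Weighted Graph}

We first normalize the system. Since it has a fractional solution, $0\le f_k\le\ell_k$. In each equation, add $\tau+(1-\tau)$ on the left, for any unknown $\tau$, and add $1$ on the right. Then replace each unknown $\tau$ by a sequence of copies $\tau^1,\tau^2,\dots$, using a different copy for each occurrence, and add the equations $\tau^n+(1-\tau^{n+1})=1$. This preserves the space of solutions up to homeomorphism, as well as the existence of a fractional solution. Renumber the unknowns as $\tau_j$ and the equations by $k$, with $j,k\geq1$. Now
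\[
1\le f_k\le\ell_k-1,
\]
and each unknown occurs in at least one and at most three equations, at most once in each.

Set $w_k=2^{-k}/\ell_k$, and let $m_j$ be the sum of the $w_k$ over the equations containing $\tau_j$. Then $\sum_jm_j=\sum_k\ell_kw_k=1$. We define a bipartite graph whose \emph{left} vertices are $j^+,j^-$ for each unknown, and whose \emph{right} vertices are $k_+,k_-$ for each equation and $j^0$ for each unknown. Each edge $e$ carries a weight $w_e$ and an isometry $g_e$:
\begin{itemize}
\item a literal $\tau_j\circ g$ in equation $k$ gives the edges $j^+k_+$ and $j^-k_-$, with weight $w_k$ and isometry $g$;
\item a literal $1-\tau_j\circ g$ in equation $k$ gives the edges $j^-k_+$ and $j^+k_-$, with weight $w_k$ and isometry $g$;
\item each unknown gives two \emph{master} edges $j^+j^0$ and $j^-j^0$, with weight $m_j$ and the identity isometry.
\end{itemize}
The graph has finite degrees and no multiple edges, and its total weight is $4$. Give each vertex a \emph{demand}, which is a step function on $\mathbb T$:
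\[
D_{j^+}=D_{j^-}=D_{j^0}=m_j,\qquad D_{k_+}=w_kf_k,\qquad D_{k_-}=w_k(\ell_k-f_k).
\]
At every vertex $v$ we have $0<D_v<\sum_{e\ni v}w_e$. On each side of the graph the demands add up to $2$. We look for functions $\eta_e$ on $\mathbb T$ such that
\begin{equation}\label{eq:vertex}
\sum_{e\ni v}w_e\,\eta_e\circ g_e^{-1}=D_v\quad\text{at left vertices},\qquad
\sum_{e\ni v}w_e\,\eta_e=D_v\quad\text{at right vertices}.
\end{equation}

\begin{lemma}\label{lem:graph}
A fractional solution of the system gives a $[0,1]$-valued solution of \eqref{eq:vertex}. The same rule is a bijection from the solutions of the system onto the $\{0,1\}$-valued solutions of \eqref{eq:vertex}, and under it
\[
\sum_ew_e\|\eta_e-\eta_e'\|_{L^1}=4\sum_jm_j\|\tau_j-\tau_j'\|_{L^1}.
\]
\end{lemma}

\begin{proof}
At $j^+$, put $1-\tau_j$ on the master edge and $\tau_j\circ g_e$ on the other edges. At $j^-$, put $\tau_j$ on the master edge and $1-\tau_j\circ g_e$ on the other edges. The equations at $j^+$, $j^-$ and $j^0$ then hold. The equations at $k_+$ and $k_-$ are each equivalent to equation $k$ of the system. The formula for the distance is immediate.

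Conversely, take a $\{0,1\}$-valued solution of \eqref{eq:vertex}, and let $\tau_j$ be the function on $j^-j^0$. The equation at $j^0$ puts $1-\tau_j$ on $j^+j^0$. The other edges at $j^+$ have total weight $m_j$, and their contribution must be $m_j\tau_j(u)$. This is either zero or the largest possible value, so $\eta_e\circ g_e^{-1}=\tau_j$ on each of them. The same argument applies at $j^-$.
\end{proof}

\subsection{From the Graph to a Polygonal Curve}

Number the left vertices and the right vertices separately by $1,2,\dots$. To a vertex $v$ with number $n$ assign the map $\iota_v(u)=2^{-n}(1+u)$, from $[0,1)$ onto $[2^{-n},2^{1-n})$. Left vertices belong to the first axis and right vertices to the second. For a measure on an axis, its \emph{density at $v$} means the density of its pull-back by $\iota_v$. Let $p_1^+$ and $p_2^+$ be the measures on $(0,1)$ with density $D_v$ at every left, respectively right, vertex. Each has mass $2$.

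Draw the edge $e=vv'$, where $v$ is the left endpoint, as
\[
u\mapsto\bigl(\iota_v(g_eu),\,\iota_{v'}(u)\bigr),\qquad u\in[0,1),
\]
and traverse it at a constant rate with an interval of labels of length $w_e$. The drawing consists of one or two segments. Different edges lie in boxes with disjoint interiors, so any two of these segments share at most one point. List their closures as $S_1,S_2,\dots\subset(0,1]^2$. Since the degrees are finite, $S_n$ tends to the origin.

Join $(1,1)$ to the start of $S_1$, and the end of each $S_n$ to the start of $S_{n+1}$. For each join between distinct points use two \emph{connecting segments} through a point of $(0,1)^2$. Choose these points successively so that the joins tend to the origin, and so that no connecting segment is parallel to an axis, to any $S_m$, or to another connecting segment. At each step this excludes only countably many lines.

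The finitely many weights at a vertex $v$ are rational, so they are integer multiples of some $\delta_v>0$. The values of $D_v$ are then also multiples of $\delta_v$. Traverse the $n$-th connecting segment at a constant rate with an interval of labels of length at most $2^{-n}$. Take this interval so short that the segment contributes less than $2^{-n}\delta_v$ to the density of the marginals at every $v$. This is possible because the projections of the segment meet only finitely many vertex intervals.

We obtain a continuous curve $Y^0:[0,M]\to[0,1]^2$ from $(1,1)$ to $(0,0)$, with $4\le M\le5$. It is injective outside a countable set.

\begin{lemma}\label{lem:middle}
The equations $(Y_i^0)_\#\theta=p_i^+$, $i=1,2$, have a $[0,1]$-valued solution. Their $\{0,1\}$-valued solutions form a space homeomorphic to the space of solutions of the system.
\end{lemma}

\begin{proof}
Let $\eta_e(u)$ be the value of $\theta$ at the point of the edge $e$ with parameter $u$. The density of $(Y_i^0)_\#\theta$ at $v$ is the left side of \eqref{eq:vertex}, plus a contribution from the connecting segments that lies in $[0,\delta_v)$. Taking $\theta=0$ on the connecting segments, we get the first statement from Lemma \ref{lem:graph}.

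If $\theta$ is a $\{0,1\}$-valued solution, then both sides of \eqref{eq:vertex} are multiples of $\delta_v$. The contribution of the connecting segments must therefore vanish at every $v$. So $\theta=0$ on those segments and \eqref{eq:vertex} holds. Lemma \ref{lem:graph} gives the bijection. It is a homeomorphism because $\sum_jm_j\|\tau_j-\tau_j'\|_{L^1}$ metrizes the product topology.
\end{proof}

Set $p_i^-=(Y_i^0)_\#1-p_i^+$, which has mass $M-2$. On each interval $[\epsilon,1]$ with $\epsilon>0$, the densities of $p_i^+$ and $p_i^-$ are positive step functions. Define curves $Y^+$ on $[0,2]$ and $Y^-$ on $[0,M-2]$ by
\[
p_i^\pm\bigl([Y_i^\pm(\omega),1]\bigr)=\omega .
\]
Their coordinates decrease continuously and strictly from $1$ to $0$, and $(Y_i^\pm)_\#1=p_i^\pm$.

\subsection{Smoothness}

\begin{lemma}\label{lem:smooth}
There is an increasing homeomorphism $\phi$ of $[0,1]$ with the following property. For each of the six functions $\zeta\in\{Y_i^+,Y_i^0,Y_i^-:i=1,2\}$, the function $\phi\circ\zeta$ is $C^\infty$, and all its derivatives vanish at both ends of its domain.
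\end{lemma}

\begin{proof}
Each $\zeta$ is piecewise affine. Its corners accumulate only at the right end of its domain, which is its only zero. So there is a sequence $1=x_0>x_1>\dots\to0$ containing the values of all six functions at their corners. Let $\Lambda_n\ge1$ bound $|\zeta'|$ on $\{\zeta\ge x_n\}$ for all six functions.

Let $\phi_n$ be a smooth function that equals $0$ below $x_n$, equals $1$ above $x_{n-1}$, and increases strictly in between. All its derivatives vanish at every $x_m$. Hence $\phi_n\circ\zeta$ is smooth across the corners, and its derivatives vanish at both ends. Also $\|\phi_n\circ\zeta\|_{C^n}\le\Lambda_n^n\|\phi_n\|_{C^n}$. Choose $\epsilon_n>0$ with $\epsilon_n\Lambda_n^n\|\phi_n\|_{C^n}\le2^{-n}$, and set $\phi=\sum_n\epsilon_n\phi_n/\sum_n\epsilon_n$. The series for $\phi\circ\zeta$ converges in every $C^m$.
\end{proof}

\subsection{Assembly of the Curve}

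\begin{proof}[Proof of Proposition \ref{prop:curve}]
Apply $\phi$ to each coordinate, and let $(Z_1,Z_2)$ run through the three curves
\[
\phi(Y^+)+(1,1),\qquad\phi(Y^0),\qquad\phi(Y^-)-(1,1)
\]
in this order. The result goes from $(2,2)$ to $(-1,-1)$. It is smooth by Lemma \ref{lem:smooth}, and it is injective outside a countable set. Its domain has length $2M$. Rescaling the domain to $[0,1]$ multiplies both sides of \eqref{eq:M} by the same constant, so we may check \eqref{eq:M} before rescaling.

Fix $i$. Let $\nu^+,\nu^0,\nu^-$ be the images under $Y_i^+,Y_i^0,Y_i^-$ of the restrictions of $\theta\,d\omega$ to the three parts. These measures have no atoms, and $\phi$ is a bijection. So the restrictions of \eqref{eq:M} to $[2,3]$, $[1,2]$, $[0,1]$ and $[-1,0]$ read, respectively,
\[
\nu^+=0,\qquad \nu^0=p_i^+-\nu^+,\qquad \nu^-=p_i^++p_i^--\nu^0,\qquad 0=p_i^--\nu^- .
\]
These hold if and only if $\theta=0$ on the first part, $\theta=1$ on the last part, and $\nu^0=p_i^+$. Lemma \ref{lem:middle} completes the proof.
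\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:universal}]
Embed $K$ as a $G_\delta$ subset of $[0,1]^\N$. Proposition \ref{prop:system} gives a system that has a fractional solution and whose solutions form a copy of $K$. Let $(Z_1,Z_2)$ be the curve that Proposition \ref{prop:curve} assigns to it. If $d=3$, take $X=(Z_1,Z_2,0)$. If $d\ge4$, take $X(\omega)=(Z_1(\omega),Z_2(\omega),\omega,0,\dots,0)$, which is a smooth embedding. Propositions \ref{prop:balanced} and \ref{prop:marginal} now give the result for the pair \eqref{eq:game}.
\end{proof}

Since $X$ is injective outside a countable set, distinct equilibria in this construction have distinct distributions at time $0$. They are not relabellings of one another.

\section{The Non-Existence of a Borel Criterion}

\begin{theorem}\label{thm:borel}
Let $d\ge3$, $b>0$ and $T>T_*$, and consider the game \eqref{eq:game}. There is a compact set $\mathcal K\subset C^\infty([0,1];\R^d)$ of non-atomic curves such that neither of the sets
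\[
\{X\in\mathcal K:\mathcal N(X)\ne\emptyset\},\qquad\{X\in\mathcal K:\mathcal N(X)\text{ has exactly one element}\}
\]
is Borel.
\end{theorem}

On $\mathcal K$ the $C^\infty$, $C^1$ and $L^2$ topologies coincide, so it does not matter which one is used.

\begin{proof}
Let $\mathcal C=\{0,1\}^\N$. For $F\subset[0,1]\times\mathcal C$, write $F_z=\{t_1:(t_1,z)\in F\}$.

\begin{claim}
If $F$ is a $G_\delta$ set, there is a continuous map $z\mapsto X^z$ from $\mathcal C$ to the non-atomic curves in $C^\infty([0,1];\R^d)$ such that $\mathcal N(X^z)$ is homeomorphic to $F_z$.
\end{claim}
\begin{proof}[Proof of the claim]
Regard $F$ as a $G_\delta$ subset of $[0,1]^\N$, take the system of Proposition \ref{prop:system}, and add the equations $\tau_{j+1}=z_j$ for $j\geq1$. The solutions now form a copy of $F_z$. By part (2) of that proposition, there is a fractional solution for every $z$. Define $X^z$ as in the proof of Theorem \ref{thm:universal}.

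Only the right sides $f_k$ depend on $z$, and each depends on at most one digit. Hence the graph, the numbers $\delta_v$ and the curve $Y^0$ can be chosen independently of $z$. On each vertex interval, the densities of $p_i^\pm$ take at most two forms as $z$ varies. So the sequences $(x_n)$ and $(\Lambda_n)$ in Lemma \ref{lem:smooth}, and therefore $\phi$, can also be chosen independently of $z$. The proof of that lemma then bounds $X^z$ in every $C^m$, uniformly in $z$.

Since $\sum_k\ell_kw_k<\infty$, the measures $p_i^\pm$ depend continuously on $z$ in total variation. Their distribution functions are continuous and strictly increasing. Hence $Y_i^\pm(\omega)$, and with it $X^z(\omega)$, is continuous in $z$ for each $\omega$. By the Arzel\`a--Ascoli theorem, $z\mapsto X^z$ is continuous into $C^\infty$.
\end{proof}

There is an analytic set $\mathcal A\subset\mathcal C$ that is not Borel, and it is the projection of a closed subset $F$ of $\N^\N\times\mathcal C$ \cite[14.2, 14.3]{Kec95}. Identify $\N^\N$ with the irrationals in $(0,1)$. Then $F$ and $\tilde F=F\cup(\{0\}\times\mathcal C)$ are $G_\delta$ subsets of $[0,1]\times\mathcal C$. Let $X^z$ and $\tilde X^z$ be the corresponding families, and let $\mathcal K$ be the union of their ranges, which is compact. The curve $X^z$ has an equilibrium if and only if $z\in\mathcal A$. The curve $\tilde X^z$ has exactly one equilibrium if and only if $z\notin\mathcal A$. If either set in the statement were Borel, then $\mathcal A$ would be Borel too.
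\end{proof}

\section{Conclusion}

Under the Hessian bounds \eqref{eq:ab}, the existence and uniqueness theorem of \cite{BR22} extends to every $T<T_*(a,b)$. For $d\ge2$ it cannot be extended to any $T>T_*$, even for analytic, monotone interactions with two-sided Hessian bounds. For $d\ge3$ and $b>0$, the spaces that occur as sets of pure equilibria at any such $T$ are exactly the Polish spaces. All of them occur in the single game \eqref{eq:game}, for which no Borel test on $X$ decides either existence or unique existence.

These statements concern pure equilibria, which is the notion used in \cite{BR22}. In each of our examples the measure $\rho_\theta$, with $\theta$ balanced, is an equilibrium in mixed strategies. The time $T_*$ is sharp for the class of games satisfying \eqref{eq:ab}, and a particular game may be well posed for longer. We have not treated the endpoint $T=T_*$ or sharpness for $d=1$, and we do not know whether Theorem \ref{thm:universal} holds for $d=2$ or for $b=0$.

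\end{document}
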